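# Testing Covariance Separability Below the Gaussian Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional tests of covariance separability treat non-Gaussianity as a threat to calibration. We show that it can also make much smaller departures detectable. We consider $N$ centered observations $\Sigma^{1/2}Z\in\mathbb R^{p\times q}$, where $Z$ is matrix spherical with bounded kurtosis, $p\asymp q$ are large, $N\gtrsim pq$, and the alternatives are well conditioned. For the matrix $t$ distribution with integer degrees of freedom $\nu\ge5$, the minimax separation, in Frobenius norm divided by $\sqrt{pq}$, has order $\sqrt{\nu/\{N(\nu+p)\}}$. For fixed $\nu$ and $N\asymp pq$ this is $N^{-3/4}$, against $N^{-1/2}$ for Gaussian and multivariate $t$ data. The lower bound holds even if the law of $Z$ is known. The upper bound is attained by one test that does not know this law and keeps its level for all separable covariances. In contrast, for $N\asymp pq$, the oracle-whitened angular test of Masak, Mayrhofer and Radojičić has trivial worst-case power at separations $o(N^{-1/2})$.

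## 1 Introduction

The covariance of a random $p\times q$ matrix has of the order of $p^2q^2$ entries. It is therefore often assumed to be separable, that is, a product of a row covariance and a column covariance. Before relying on this simplification, one should test
$$H_0:\ \Sigma=\Sigma_1\tilde\otimes\Sigma_2\ \text{ for some }\Sigma_1,\Sigma_2 .$$

Masak, Mayrhofer and Radojičić (2026), henceforth MMR, and Sung and Hoff (2026) address this problem when $p\asymp q\asymp\sqrt N$. They whiten the sample by a separable estimate and then test sphericity. Assuming that the estimate converges, MMR prove consistency when the normalized Frobenius departure $\delta(\Sigma)$, defined in (1) below, stays bounded away from zero. Their simulations with matrix $t$ data on 5, 8 and 12 degrees of freedom lead them to recommend an angular test, which divides each whitened observation by its norm.

We ask how small $\delta(\Sigma)$ may be. For Gaussian data, the results of Cai and Ma (2013) on identity testing suggest the answer $N^{-1/2}$, and one might expect heavy tails only to make matters worse. For the matrix $t$ distribution the opposite holds.

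The reason is that a matrix $t$ observation is close to a matrix of low rank. Separable operators preserve rank. A non-separable operator instead spills part of the large singular components into directions where the observation is otherwise very small, and there the spill is easy to see.

We prove three results in the model $X=\Sigma^{1/2}Z$, with $Z$ matrix spherical of bounded kurtosis, $p\asymp q$ large, $N\gtrsim pq$, and well-conditioned alternatives.

1. If $Z$ contains a Gaussian part of relative size $\sigma$, no test detects all departures of size $c\sigma/\sqrt N$ (Theorem 1).
2. If the middle singular value of $Z$ is at most $\sigma\sqrt p$ in root mean square, where $\sigma\ge e^{-\sqrt p}$, a new test detects all departures of size $C\sigma/\sqrt N$. It uses neither $\sigma$ nor the law of $Z$, and no convergence of an estimator is assumed (Theorems 2 and 3).
3. The bounds match for Gaussian, multivariate $t$, matrix $t$ and rank-one-plus-noise laws (Corollary 1). In the regime of MMR, the boundary for their matrix $t$ laws is $N^{-3/4}$.

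Section 2 fixes notation. Section 3 gives the lower bound, Section 4 the test, and Section 5 the resulting boundaries. Section 6 relates the results to earlier work, including the angular test, and Section 7 discusses their limits. Proofs are in the appendix.

## 2 Preliminaries

Let $d=pq$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. We use the operators
$$(A\tilde\otimes B)X=AXB^\top,\qquad (U\otimes Y)X=\langle Y,X\rangle U$$
on $\mathbb R^{p\times q}$. Those of the first kind are called separable.

The partial traces are the linear maps determined by $\operatorname{tr}_1(A\tilde\otimes B)=\operatorname{tr}(A)B$ and $\operatorname{tr}_2(A\tilde\otimes B)=\operatorname{tr}(B)A$. Let $\Pi$ be the orthogonal projection onto the operators whose two partial traces vanish. Then $\Pi(A\tilde\otimes B)=A^\circ\tilde\otimes B^\circ$, where $A^\circ$ is the traceless part of $A$. In particular, $\Pi$ commutes with $M\mapsto SMS^{-1}$ for invertible separable $S$.

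For $\Sigma\succ0$, let $\mathcal K(\Sigma)$ minimize $\operatorname{tr}(K^{-1}\Sigma)+\log\det K$ over separable $K\succ0$. The minimizer exists, is unique, and makes both partial traces of $K^{-1/2}\Sigma K^{-1/2}-I$ vanish (see Hoff et al., 2023). It is the pseudo-true parameter of MMR. Their measure of departure is
$$\delta(\Sigma)=\|\Sigma-\mathcal K(\Sigma)\|_F/\sqrt{d}.\tag{1}$$

A random matrix $Z$ is *matrix spherical* if $O_1ZO_2^\top\sim Z$ for all orthogonal $O_1,O_2$. We can then write $Z=\sum_is_iu_iv_i^\top$, where $s_1\ge s_2\ge\dots$ are the singular values, and $(u_i)$, $(v_i)$ are the columns of two Haar matrices, independent of each other and of $(s_i)$. We put $m=\lceil\min(p,q)/2\rceil$.

Throughout, $G$ is a $p\times q$ matrix of independent standard normal entries. The standardized *matrix $t$* law is that of $\sqrt{\nu-2}\,W^{-1/2}G$, where $W$ is an independent $p\times p$ standard Wishart matrix on $\nu+p-1$ degrees of freedom (Gupta and Nagar, 2000). The standardized *multivariate $t$* law is that of $\sqrt{(\nu-2)/\chi^2_\nu}\,G$. Single entries have the same distribution under the two laws.

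## 3 The Lower Bound

We use the generative model of MMR, with orthogonal invariance understood in the matrix sense.

**Model 1.** We observe $X_i=\Sigma^{1/2}Z_i$, $i=1,\dots,N$. The $Z_i$ are i.i.d. from an absolutely continuous matrix spherical law $F$ with covariance $I$.

**Definition 1.** The law $F$ has a *Gaussian part of size* $\sigma\in(0,1]$ if $Z\sim\omega(H+G)$, where $(\omega,H)$ is independent of $G$, $\omega>0$ is a scalar, $H$ is matrix spherical, and $\mathbb E\|H\|_F^4\le d^2/\sigma^4$.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $p,q$ and all $N\ge1$. Let $F$ have a Gaussian part of size $\sigma$. Any test that rejects with probability at most $\alpha$ at $\Sigma=I$ rejects with probability at most $\alpha+\varepsilon$ at some $\Sigma$ with*
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad \delta(\Sigma)\ge c\,\sigma\{N(N+pq)\}^{-1/4}.$$

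The test may depend on $F$. For $N\gtrsim pq$, the separation has order $\sigma/\sqrt N$.

## 4 The Resolvent Test

Up to transposition, the only linear maps that preserve rank one are separable (Marcus and Moyls, 1959). Our test rests on an averaged, quantitative counterpart of this fact.

**Proposition 1.** *Let $Z\sim F$ and $p,q\ge2$. Let $P_1$ and $P_2$ project onto the orthogonal complements of the $m-1$ leading left and right singular vectors of $Z$, respectively. For every operator $\Delta$,*
$$\mathbb E\big[\|P_1(\Delta Z)P_2\|_F^2\,\big|\,(s_i)\big]\ge\frac{\|Z\|_F^2}{16\,d}\,\|\Pi\Delta\|_F^2 .$$

Thus a perturbation $\Delta Z$ reaches the block on which $Z$ has spectral norm only $s_m$. To isolate that block we use
$$\psi(Y)=(I+YY^\top)^{-1}Y,\qquad \Psi_t(Y)=\Pi\{\psi(Y/t)\otimes Y\}.$$
The map $\psi(Y/t)$ damps singular values above $t$. At $t=\sqrt{\nu-2}$ it is proportional to the score of the matrix $t$ density.

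**Definition 2.** Take three disjoint subsamples of size $n=\lfloor N/3\rfloor$.

1. From the first, compute
$$\widehat\Sigma_1=\frac1n\sum_iX_ie_1e_1^\top X_i^\top,\qquad \widehat\Sigma_2=\frac1{n(\widehat\Sigma_1)_{11}}\sum_iX_i^\top e_1e_1^\top X_i .$$
Whiten the other observations as $Y_i=\widehat SX_i$, where $\widehat S=(\widehat\Sigma_1\tilde\otimes\widehat\Sigma_2)^{-1/2}$.

2. From the second, compute $\hat t=e^{-\sqrt p}+\{n^{-1}\sum_is_m(Y_i)^2\}^{1/2}$. Define the features
$$\Phi_1(Y)=\frac{Y\otimes Y-I}{p},\qquad\Phi_2(Y)=\frac{\Pi(Y\otimes Y)}{\sqrt p},\qquad\Phi_{3+j}=\Psi_{2^j\hat t},$$
the last for all integers $j\ge0$ with $2^j\hat t\le\sqrt p$.

3. From the third, compute
$$Q_k=\frac1{p(n-1)}\sum_{i\ne i'}\langle\Phi_k(Y_i),\Phi_k(Y_{i'})\rangle .$$

The *resolvent statistic* is $T_N=\max_kQ_k/k$.

The first two features handle departures above the Gaussian boundary, and the others handle departures below it. No fourth-order tensor has to be formed, since
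$$\begin{aligned}\langle\Pi(U\otimes Y),\Pi(U'\otimes Y')\rangle={}&\langle U,U'\rangle\langle Y,Y'\rangle-\tfrac1q\langle UY^\top,U'Y'^\top\rangle\\&-\tfrac1p\langle U^\top Y,U'^\top Y'\rangle+\tfrac1d\langle U,Y\rangle\langle U',Y'\rangle .\end{aligned}$$
Under (C1) below, each $Q_k$ therefore costs $O(N^2pq)$ operations.

We fix $\gamma,k_4\ge1$ and $\kappa\ge2$, and use the following assumptions.

- **(C1)** $\gamma^{-1}\le p/q\le\gamma$ and $N\ge pq/\gamma$.
- **(C2)** $\mathbb E\|Z\|_F^4\le k_4d^2$.
- **(C3)** $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

Assumption (C1) contains the asymptotic regime of MMR. Assumption (C3) corresponds to their (B2), and we impose it only under the alternative.

### 4.1 Level Control

**Theorem 2.** *Assume Model 1, (C1) and (C2), and let $\alpha\in(0,1)$. There are $L$ and $p_0$, depending only on $(\alpha,\gamma,k_4)$, such that for $p\ge p_0$ and every separable $\Sigma\succ0$:*

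1. *the law of $T_N$ does not depend on $\Sigma$;*
2. *$P(T_N>L)\le\alpha$.*

The second statement gives a valid test when $F$ is unknown. When $F$ is known, the first allows the Monte Carlo scheme of MMR, which involves no unspecified constant. One simulates $M_0$ copies $T^\star$ at $\Sigma=I$ and rejects if $(1+\#\{T^\star\ge T_N\})/(M_0+1)\le\alpha$. By exchangeability, the level is at most $\alpha$.

### 4.2 High-dimensional Power

Let $\sigma_F^2=\mathbb E\,s_m(Z)^2/p$. Under (C1), we always have $\sigma_F^2\le d/(mp)\le2\gamma$.

**Theorem 3.** *Assume Model 1 and (C1)–(C3), and let $L>0$ and $\beta\in(0,1)$. There are $C_*$ and $p_0$, depending only on $(L,\beta,\gamma,k_4,\kappa)$, such that $P(T_N>L)\ge1-\beta$ whenever $p\ge p_0$ and*
$$\delta(\Sigma)\ge C_*\max(\sigma_F,e^{-\sqrt p})/\sqrt N .$$
*The same power bound holds for the Monte Carlo test with fixed $M_0\ge1/\alpha-1$, with constants depending on $M_0$ in place of $L$.*

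## 5 Detection Boundaries

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\delta^*(F)$ be the infimum of those $\delta$ for which some level-$\alpha$ test of $H_0$ has power at least $1-\beta$ at every $\Sigma$ satisfying (C3) and $\delta(\Sigma)\ge\delta$. The test may depend on $F$.

**Corollary 1.** *Under (C1) and for large $p$, the boundary $\delta^*(F)$ has the orders below, with constants depending only on $(\alpha,\beta,\gamma,\kappa)$. Here $\nu\ge5$ is an integer that may depend on $p$, the vectors $g,h$ are standard Gaussian and independent of each other and of $G$, and $e^{-\sqrt p}\le\sigma\le1$.*

| Law of $Z$ | Order of $\delta^*(F)$ |
|---|---|
| Gaussian or multivariate $t_\nu$ | $1/\sqrt N$ |
| Matrix $t_\nu$ | $\sqrt{\nu/\{N(\nu+p)\}}$ |
| $\sqrt{1-\sigma^2}\,gh^\top+\sigma G$ | $\sigma/\sqrt N$ |

*The test rejecting for $T_N>L$ attains all these orders with the same $L$.*

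Take $N\asymp pq$ and fixed $\nu$. Gaussian data require $\|\Sigma-\mathcal K(\Sigma)\|_F$ to be of order one, whereas for matrix $t$ data the order $N^{-1/4}$ is necessary and sufficient. The matrix $t$ boundary returns to the Gaussian one only when $\nu\gtrsim p$. The last row shows that the boundary can decay faster than any power of $N$ in this regime, so a lower bound must restrict $F$ in some way.

## 6 Connections to Prior Art

For identity testing with Gaussian data, Cai and Ma (2013) found the minimax Frobenius rate. Hansen et al. (2026) proved that a Frobenius test attains the power envelope against Gaussian isotropic dense alternatives. For separability, MMR prove consistency at fixed separation, and Sung and Hoff (2026) study spiked alternatives. Virta and Matsuda (2026) obtain null limits over the matrix elliptical family in fixed dimension. To our knowledge, the dependence of the separation rate on the matrix spherical law is new.

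The angular statistic of MMR is $dN^{-2}\sum_{i,j}\langle U_i,U_j\rangle^2-1$, where the $U_i$ are the whitened observations scaled to unit norm. Their Appendix C studies an oracle version, whitened by the population factors. If $\mathcal K(\Sigma)=I$, this version uses $U_i=X_i/\|X_i\|_F$.

**Proposition 2.** *Assume Model 1, with $p,q\to\infty$ and $N\asymp pq$. If $\mathcal K(\Sigma)=I$ and $\delta(\Sigma)=o(N^{-1/2})$, the oracle angular test, calibrated by a fixed number of Monte Carlo samples from the true $F$, has limiting rejection probability at most $\alpha$.*

Such alternatives include $I+A\tilde\otimes B$ with $A,B$ symmetric, traceless and small. For matrix $t$ data with fixed $\nu\ge5$, $p\asymp q$ and $N^{-3/4}\ll\delta(\Sigma)\ll N^{-1/2}$, the resolvent test is thus consistent while the oracle angular test is powerless. We do not prove the corresponding negative statement for estimated whitening.

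Several ingredients are borrowed. That a score transformation improves detection under non-Gaussian noise is known for spiked matrices with independent noise entries, where the gain for a fixed noise law is a constant factor (Lesieur et al., 2015; Perry et al., 2018). Here the gain is a power of the dimension and comes from dependence between entries. The U-statistics follow Chen et al. (2010), and the partial-trace approximation in Lemma 1 is that of Aston et al. (2017). The lower bound combines the determinant calculation of Cai and Ma (2013) with a second-moment argument for regression, in the spirit of Ingster et al. (2010).

## 7 Discussion

For well-conditioned alternatives and bounded kurtosis, the fixed separation assumed by MMR can always be reduced to order $N^{-1/2}$ in Model 1. For their matrix $t$ laws and their regime, it can be reduced to $N^{-3/4}$ and no further.

The gain relies on Model 1, in which the covariance acts linearly on the whole of $Z$. Other ways of generating non-separable heavy-tailed data may preserve low rank. Our results concern rates, and sample splitting and whitening by one row and one column are surely wasteful in finite samples. We also do not claim that Theorem 3 is sharp for every $F$. Finally, the bound in Theorem 1 changes form when $N\ll pq$, and whether it is attained there remains open.

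## References

Aston, J., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* 45.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* 105.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Gupta, A. K. and Nagar, D. K. (2000). *Matrix Variate Distributions.* Chapman & Hall/CRC.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

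Hoff, P., McCormack, A. and Zhang, A. R. (2023). Core shrinkage covariance estimation for matrix-variate data. *J. R. Stat. Soc. B* 85.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Proc. Allerton Conference.*

Marcus, M. and Moyls, B. N. (1959). Transformations on tensor product spaces. *Pacific J. Math.* 9.

Masak, T., Mayrhofer, M. and Radojičić, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166. arXiv:1312.2903.

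Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Sung, B. and Hoff, P. (2026). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Virta, J. and Matsuda, T. (2026). Asymptotic testing of covariance separability for matrix elliptical data. arXiv:2601.16684.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $C_*$. We call a matrix or operator *regular* if its singular values lie in $[c,C]$. A regular separable operator can be written with regular factors.

We put $\xi=\|Z\|_F/\sqrt d$, so that $\mathbb E\xi^2=1$ and, under (C2), $\mathbb E\xi^4\le k_4$. We write $\mathbb E_s$ for expectation given the singular values of $Z$. Sections A.2 and A.4–A.6 assume (C1), (C2) and large $p$.

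### A.1 Proof of Theorem 1

Let $\eta=c_1\sigma\{N(N+d)\}^{-1/4}$, with $c_1\le1/12$ to be chosen.

**The prior.** The partial transpose $M^\dagger_{ijkl}=M_{ilkj}$ is a Frobenius isometry that fixes every separable covariance. Let $\mathcal W$ be a symmetric operator with zero diagonal and independent random signs above it. Then $\|\mathcal W\|_2/\sqrt d\to2$ in probability (Füredi and Komlós, 1981). Grouping entries by rectangles $\{i,k\}\times\{j,l\}$ shows that
$$\|\mathcal W-\mathcal W^\dagger\|_F^2\sim16\,\mathrm{Bin}\Big(\tbinom p2\tbinom q2,\tfrac12\Big).$$
Hence the event $\{\|\mathcal W\|_2\le3\sqrt d,\ \|\mathcal W-\mathcal W^\dagger\|_F\ge d\}$ has probability at least $1/2$ for large $p,q$. It is invariant under $\mathcal W\mapsto-\mathcal W$.

Let $\Delta$ be $\eta\mathcal W/(3\sqrt d)$ conditioned on this event, and set $\Sigma=(I+\Delta)^2$. Then $\|\Delta\|_2\le\eta$, the spectrum of $\Sigma$ lies in $[1/2,2]$, and
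$$\sqrt d\,\delta(\Sigma)\ge\tfrac12\|\Sigma-\Sigma^\dagger\|_F\ge\|\Delta-\Delta^\dagger\|_F-\|\Delta^2\|_F\ge\sqrt d\,(\eta/3-\eta^2)\ge\sqrt d\,\eta/4 .$$
Before conditioning, $\mathbb E\cosh\langle\mathcal W,M\rangle\le e^{\|M\|_F^2}$ for every $M$. Conditioning at most doubles $\mathbb E(\cosh\langle\mathcal W,M\rangle-1)$, and $2e^x-1\le e^{2x}$. By symmetry,
$$\mathbb E e^{\langle\Delta,M\rangle}\le\exp(\eta^2\|M\|_F^2/d).\tag{2}$$

**A more informative experiment.** Reveal $(\omega_i,H_i)$, together with conditionally independent variables
$$x_i\sim\mathcal N(\sqrt2\,\Delta H_i,I),\qquad y_i\sim\mathcal N(0,I+\Lambda),\qquad\Lambda=4\Delta+2\Delta^2 .$$
Since $(x_i+y_i)/\sqrt2\sim\mathcal N(\Delta H_i,(I+\Delta)^2)$, the matrix $\omega_i\{H_i+(x_i+y_i)/\sqrt2\}$ has the law of $X_i$. This also holds at $\Delta=0$. It thus suffices to bound the total variation distance between the null and the mixture in the new experiment.

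**The second moment.** Condition on the $(\omega_i,H_i)$ and put $\mathcal H=\sum_iH_i\otimes H_i$. For an independent copy $\Delta'$, Gaussian integration gives
$$1+\chi^2=\mathbb E\big[\exp(2\langle\Delta',\Delta\mathcal H\rangle)\det(I-\Lambda\Lambda')^{-N/2}\big].$$
Because $\|\Lambda\|_2\le5\eta<1/2$, we have $-\log\det(I-\Lambda\Lambda')\le\operatorname{tr}(\Lambda\Lambda')+Cd\eta^4$. The logarithm of the integrand is therefore at most
$$\langle\Delta',\,2\Delta\mathcal H+8N\Delta+4N\Delta^2\rangle+\langle\Delta,\,4N\Delta'^2\rangle+CNd\eta^4 .$$
Separate the two inner products by the Cauchy–Schwarz inequality. Apply (2) to $\Delta'$ in the first and to $\Delta$ in the second. This yields
$$\log(1+\chi^2)\le x:=C\eta^4\big(\|\mathcal H\|_F^2/d+N^2+Nd\big).$$
The conditional total variation distance is at most $\min\{1,\frac12\sqrt{e^x-1}\}\le\sqrt x$.

By sphericity, $\mathbb E H\otimes H=(\mathbb E\|H\|_F^2/d)I\preceq\sigma^{-2}I$. Thus $\mathbb E\|\mathcal H\|_F^2\le\sigma^{-4}(Nd^2+N^2d)$, and $\mathbb E\sqrt x\le Cc_1^2$. A small $c_1$ completes the proof. ∎

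### A.2 Auxiliary Lemmas

We repeatedly use that $\|M^a-M'^a\|_F\le C\|M-M'\|_F$ for regular $M,M'\succ0$ and fixed real $a$.

**Lemma 1.** *Let $M\succ0$ be regular.*

1. *The operator $\mathcal K(M)$ is regular, and $\|M-\mathcal K(M)\|_F\le C\|M-K\|_F$ for all regular separable $K\succ0$.*
2. *The operator $M^\sharp=(\operatorname{tr}_2M\tilde\otimes\operatorname{tr}_1M)/\operatorname{tr}M$ is regular and equals $M$ if $M$ is separable. Moreover,*
$$\|M-M^\sharp-\Pi M\|_F\le C\|M-I\|_F^2/p .$$

*Proof.* Write $\mathcal K(M)=K_1\tilde\otimes K_2$. The stationarity equations give $u^\top K_1u=q^{-1}\operatorname{tr}\{M(uu^\top\tilde\otimes K_2^{-1})\}$. So the condition number of $K_1$, and likewise of $K_2$, is at most that of $M$. The identity $\operatorname{tr}\{\mathcal K(M)^{-1}M\}=d$ fixes the scale, which proves regularity.

The divergence $\operatorname{tr}(K^{-1}M)-\log\det(K^{-1}M)-d$ is comparable to $\|M-K\|_F^2$ for regular $K$. It is minimized at $\mathcal K(M)$, which gives the first claim.

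For the second claim, the first two assertions follow from the definition. As $M$ and $M^\sharp$ have the same partial traces, $M-M^\sharp-\Pi M=-\Pi M^\sharp$. Finally, $\|(\operatorname{tr}_2M)^\circ\|_F\le\sqrt q\|M-I\|_F$, $\|(\operatorname{tr}_1M)^\circ\|_F\le\sqrt p\|M-I\|_F$, and $\operatorname{tr}M\ge cd$. ∎

**Lemma 2.** *For any matrix spherical $Z$ and any linear map $M$ into a Euclidean space, $\mathbb E_s\|MZ\|^8\le C\xi^8\|M\|_F^8$ with an absolute constant $C$.*

*Proof.* By Minkowski's inequality it suffices to treat a functional $\langle M,Z\rangle=\sum_is_iu_i^\top Mv_i$. The terms may be multiplied by independent random signs without changing the law. The moments of uniform unit vectors give $\|u_i^\top Mv_i\|_{L^8}\le C\|M\|_F/\sqrt d$. Khintchine's and Minkowski's inequalities now bound the squared conditional $L^8$ norm by $C\sum_is_i^2\|M\|_F^2/d$. ∎

**Lemma 3.** *Let $\Sigma$ be regular and fix $\varepsilon>0$. With probability at least $1-\varepsilon$, the operator $\widehat S$ is regular and, if $\Sigma=I$, also $\|\widehat S^2-I\|_F^2\le Cp^3/n$.*

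*Proof.* The vector $x=Xe_1$ has a regular covariance. By Lemma 2, $\{\mathbb E(u^\top x)^4\}^{1/2}\le h\,\mathbb E(u^\top x)^2$ for all $u$, with $h\le C$. Under this condition, Oliveira (2016; Theorem 3.1 of the arXiv version) shows that, with probability at least $1-\varepsilon'$,
$$\widehat\Sigma_1\succeq\Big(1-Ch\sqrt{\{p+2\log(2/\varepsilon')\}/n}\Big)\,\mathbb E\widehat\Sigma_1 .$$
Also $\mathbb E\|\widehat\Sigma_1-\mathbb E\widehat\Sigma_1\|_F^2\le\mathbb E\|x\|^4/n\le Cp^2/n\le C$. Markov's inequality thus makes $\widehat\Sigma_1$ regular with the required probability. The same argument applies to the first row, and so to $\widehat\Sigma_2$.

If $\Sigma=I$, we may in addition require $|(\widehat\Sigma_1)_{11}-1|\le C/\sqrt n$. Then $\|\widehat\Sigma_j-I\|_F\le Cp/\sqrt n$ for $j=1,2$, and the last claim follows. ∎

With $R_1=(I+YY^\top)^{-1}$, $R_2=(I+Y^\top Y)^{-1}$ and $\psi=\psi(Y)$, differentiation gives
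$$\mathrm d\psi[D]=R_1DR_2-\psi D^\top\psi,\qquad \mathrm dR_1[D]=-R_1D\psi^\top-\psi D^\top R_1,\tag{3}$$
and an analogous formula for $R_2$. Since $\|\psi\|_2\le1/2$ and $0\preceq R_j\preceq I$, the first two derivatives of $\psi$ are bounded by absolute constants in Frobenius norm. A special case of (3) is
$$\mathrm d\psi[\Theta Y]=R_1\Theta\psi-(I-R_1)\Theta^\top\psi .\tag{4}$$

**Lemma 4.** *For regular separable $S$, any $t>0$ and any $M\in\mathbb R^{p\times q}$,*
$$\mathbb E_s\langle\psi(SZ/t),M\rangle^4\le C\|M\|_F^4/p^2 .$$

*Proof.* Write $S=A\tilde\otimes B$. Absorbing orthogonal factors into $Z$ and $M$, we may take $A$ diagonal. Given the singular values, $Z\sim OZ$ for an independent Haar matrix $O\in SO(p)$. Fix $Z$ and let $f(O)=\langle\psi(AOZB^\top/t),M\rangle$.

Diagonal sign matrices of determinant one commute with $A$, factor out of $\psi$, and average to zero. Hence $\mathbb Ef(O)=0$.

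Apply (4) with $\Theta=A\Xi A^{-1}$ and $\Xi$ skew-symmetric. It shows that $f$ is $C\|M\|_F$-Lipschitz. An $\ell$-Lipschitz function on $SO(p)$ satisfies $P(|f-\mathbb Ef|>x)\le2e^{-cpx^2/\ell^2}$ (Meckes, 2019, Chapter 5). Integrating this bound proves the claim. ∎

### A.3 Proof of Proposition 1

We have $P_1=\sum_{i\ge m}u_iu_i^\top$ and $P_2=\sum_{i\ge m}v_iv_i^\top$. Changing the sign of one $u_i$ does not change them, so
$$\mathbb E_s\|P_1(\Delta Z)P_2\|_F^2=\sum_is_i^2\,\mathbb E\|P_1\Delta(u_iv_i^\top)P_2\|_F^2 .$$
By invariance,
$$\mathbb E[P_1\mid u_i]\succeq\frac{p-m}{p-1}(I-u_iu_i^\top)\succeq\tfrac12(I-u_iu_i^\top),$$
and likewise for $P_2$. With independent uniform unit vectors $u,v$, the sum is thus at least
$$\tfrac14\|Z\|_F^2\;\mathbb E\|(I-uu^\top)\Delta(uv^\top)(I-vv^\top)\|_F^2 .\tag{5}$$

Let $b_p(A)=\mathbb E\|(I-uu^\top)Au\|^2$. Expanding $\Delta$ as a sum of separable operators shows that the expectation in (5) is the tensor product of the quadratic forms $b_p$ and $b_q$, evaluated at $\Delta$. Moreover,
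$$b_p(A)=b_p(A^\circ)=\frac{\|A^\circ\|_F^2}p-\frac{\|A^\circ\|_F^2+\operatorname{tr}(A^\circ A^\circ)}{p(p+2)}\ge\frac{\|A^\circ\|_F^2}{p+2}.$$
Tensor products preserve the order of positive semidefinite forms. So the expectation in (5) is at least $\|\Pi\Delta\|_F^2/\{(p+2)(q+2)\}\ge\|\Pi\Delta\|_F^2/(4d)$. ∎

### A.4 Moments of the Resolvent Features

We first show that whitening errors affect $\Psi_t$ only at second order, uniformly in $t$.

**Lemma 5.** *Let $S$ be regular and separable, and let $\mu=\mathbb E\,\psi(SZ/t)\otimes SZ$. For all $t>0$,*
$$\|\mu\|_2\le C/\sqrt p,\qquad\|\Pi\mu\|_F\le Cp^{-3/2}\|SS^\top-I\|_F^2 .$$

*Proof.* By orthogonal equivariance, take $S=\operatorname{diag}(e^{a_i})\tilde\otimes\operatorname{diag}(e^{b_j})$ with bounded $a_i,b_j$. Put $Y=SZ$, and evaluate $\psi,R_1,R_2$ at $Y/t$.

Changing signs of rows and columns shows that $\mu$ is diagonal, with entries $\mu_{ij}(a,b)=\mathbb E\psi_{ij}Y_{ij}$. We have $\mathbb EY_{ij}^2\le C$, and $\mathbb E\psi_{ij}^2\le C/p$ by Lemma 4. This proves the first bound.

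From (3) and (4),
$$\partial_{a_u}\psi_{ij}=(2R_1-I)_{iu}\psi_{uj},\qquad\partial_{b_v}\psi_{ij}=\psi_{iv}(2R_2-I)_{vj},$$
$$\partial_{a_u}\partial_{b_v}\psi_{ij}=\psi_{uv}\{(2R_1-I)_{iu}(2R_2-I)_{vj}-4\psi_{iv}\psi_{uj}\}.$$
Each derivative of $Y_{ij}$ is $Y_{ij}$ or zero. Therefore
$$|\partial_{a_u}\partial_{b_v}\mu_{ij}|\le2\,\mathbb E|Y_{ij}|\big(|\psi_{ij}|+|\psi_{uj}|+|\psi_{iv}|+|\psi_{uv}|\big)\le C/\sqrt p .\tag{6}$$

Let $a'$ be $a$ with entries $i,k$ exchanged, and let $b'$ be $b$ with entries $j,l$ exchanged. By permutation invariance,
$$\mu_{ij}-\mu_{kj}-\mu_{il}+\mu_{kl}=\mu_{ij}(a,b)-\mu_{ij}(a',b)-\mu_{ij}(a,b')+\mu_{ij}(a',b').$$
Integrating (6) along the two segments bounds the absolute value of this by $Cp^{-1/2}|a_i-a_k||b_j-b_l|$. The average of the left side over $(k,l)$ is the $(i,j)$ entry of the diagonal operator $\Pi\mu$. Hence $\|\Pi\mu\|_F^2\le C(d/p)v_av_b$, where $v_a,v_b$ are the empirical variances of $a,b$. Finally,
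$$\|SS^\top-I\|_F^2\ge c\sum_{i,j}(a_i+b_j)^2\ge cd(v_a+v_b),$$
which gives the second bound. ∎

Now fix a regular $\Sigma$ and a regular separable $\widehat S\succ0$. Define
$$\Omega=\mathcal K(\Sigma^{-1/2}),\qquad S=\widehat S\Omega^{-1},\qquad\Delta=\Omega\Sigma^{1/2}-I,\qquad r=\|\Delta\|_F .$$
Then $S$ is regular and separable, and a whitened observation is
$$Y=Y_0+D,\qquad Y_0=SZ,\qquad D=S\Delta Z .$$
We have $r\asymp\|\Sigma^{-1/2}-\Omega\|_F$. Apply Lemma 1 to $\Sigma^{-1/2}$ with $K=\mathcal K(\Sigma)^{-1/2}$, and to $\Sigma$ with $K=\Omega^{-2}$. This gives
$$r\asymp\sqrt d\,\delta(\Sigma).\tag{7}$$
Choose $t_*$ with $P(s_m(Z)>t_*)\le1/(4k_4)\le P(s_m(Z)\ge t_*)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\xi^2\mathbf 1\{s_m(Z)\le t_*\}\ge1/2 .\tag{8}$$

**Lemma 6.** *There are constants $J\in\mathbb N$ and $c_0\in(0,1)$ with the following property. If $t_1\ge\max(t_*,r/c_0)$ and $2^Jt_1\le c_0\sqrt p$, then some $t\in\{t_1,2t_1,\dots,2^{J-1}t_1\}$ satisfies*
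$$\|\mathbb E\Psi_t(Y)\|_F\ge c\,r/t-Cp^{-3/2}\|SS^\top-I\|_F^2 .$$

*Proof.* We may assume $r>0$. We first find a direction $V$ in the range of $\Pi$ with $VY=D$. Let
$$\widetilde V=I-\Omega^{-1/2}\Sigma^{-1/2}\Omega^{-1/2},\qquad\widetilde\Delta=\widetilde V(I-\widetilde V)^{-1}.$$
The definition of $\Omega$ gives $\Pi\widetilde V=\widetilde V$, and $\Delta=\Omega^{1/2}\widetilde\Delta\Omega^{-1/2}$. Since $I-\widetilde V$ is regular and positive definite, $\|\widetilde V\|_F\asymp r$ and $\langle\widetilde\Delta,\widetilde V\rangle\ge cr^2$. Hence $\|\Pi\widetilde\Delta\|_F\ge cr$. As $\Pi$ commutes with separable similarities,
$$\|\Pi\Delta\|_F\ge cr .\tag{9}$$

Let $V$ and $\Delta_1$ be the images of $\widetilde V$ and $\widetilde\Delta$ under $M\mapsto(S\Omega^{1/2})M(S\Omega^{1/2})^{-1}$. Both have Frobenius norm at most $Cr$, and
$$\Pi V=V,\qquad\Delta_1=V+V\Delta_1,\qquad D=\Delta_1Y_0=VY .$$
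Evaluate $\psi,R_1,R_2$ at $Y_0/t$. Taylor's formula, (3) and $\mathbb E\|D\|_F^3\le Cr^3$ give
$$\begin{aligned}\langle\mathbb E\Psi_t(Y),V\rangle&=\mathbb E\langle\psi(Y/t),D\rangle\\&\ge\mathbb E\langle\psi,D\rangle+\frac1t\mathbb E\langle R_1DR_2,D\rangle-\frac1t\mathbb E\|D^\top\psi\|_F^2-\frac{Cr^3}{t^2}.\end{aligned}\tag{10}$$

*First term.* With $\mu$ from Lemma 5, it equals $\langle\Pi\mu,V\rangle+\langle\mu,V\Delta_1\rangle$. The nuclear norm of $V\Delta_1$ is at most $Cr^2$. So this term is at least $-Cr\|\Pi\mu\|_F-Cr^2/\sqrt p$.

*Second term.* Write $S=A\tilde\otimes B$. Then $I+Y_0Y_0^\top/t^2\preceq CA(I+ZZ^\top/t^2)A^\top$. On the event $s_m(Z)\le t$, this implies $A^\top R_1A\succeq cP_1$, and likewise $B^\top R_2B\succeq cP_2$. Thus
$$\langle R_1DR_2,D\rangle\ge c\|P_1(\Delta Z)P_2\|_F^2\,\mathbf 1\{s_m(Z)\le t\}.$$
For $t\ge t_*$, Proposition 1, (8) and (9) show that the expectation is at least $cr^2$.

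*Third term.* For every $x\ge0$, we have $\sum_{j\in\mathbb Z}4^jx/(1+4^jx)^2\le3$. The matrices $\psi\psi^\top$ at the $J$ scales therefore sum to at most $3I$. So at one of these scales, $\mathbb E\|D^\top\psi\|_F^2\le3\mathbb E\|D\|_F^2/J\le Cr^2/J$.

At that scale, (10) is at least
$$\frac{r^2}t\Big(c-\frac CJ-\frac{Cr}t-\frac{Ct}{\sqrt p}\Big)-Cr\|\Pi\mu\|_F .$$
Choose $J$ large and $c_0$ small, so that the bracket is at least $c/2$. The left side of (10) is at most $Cr\|\mathbb E\Psi_t(Y)\|_F$, and Lemma 5 completes the proof. ∎

**Lemma 7.** *Let $\Phi$ be $\Phi_1$, $\Phi_2$, or $\Psi_t$ with a fixed $t>0$, $t\ge r$. The corresponding statistic $Q$ has mean $\theta=(n/p)\|\mathbb E\Phi(Y)\|_F^2$ and variance at most $C(1+\theta)$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, and put
$$v^2=\mathbb E\langle\Phi(Y),\Phi(Y')\rangle^2=\|\mathbb E\,\Phi\otimes\Phi\|_F^2 .$$
Then $\mathbb E\langle\Phi,\mathbb E\Phi\rangle^2\le v\|\mathbb E\Phi\|_F^2$. Hoeffding's variance formula gives
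$$\operatorname{Var}Q\le(n/p)^2\big(4v\|\mathbb E\Phi\|_F^2/n+4v^2/n^2\big).$$
It remains to show that $v\le Cp$. Omitting the projection $\Pi$ can only increase $v$.

Condition on the singular values of $Z$ and $Z'$. By Lemma 2, $\langle Y,Y'\rangle$ has conditional $L^4$ norm at most $C\xi\xi'\sqrt d$. Together with $\|Y\|_F^2\le Cd\xi^2$ and (C2), this settles $\Phi_1$ and $\Phi_2$.

For $\Psi_t$, write $\psi(Y/t)=\psi_0+\zeta$ with $\psi_0=\psi(Y_0/t)$. Then $\|\zeta\|_F\le\min(\sqrt p,\,C\|D\|_F/t)$, and
$$\langle\psi(Y/t),\psi(Y'/t)\rangle=\langle\psi_0,\psi(Y'/t)\rangle+\langle\zeta,\psi_0'\rangle+\langle\zeta,\zeta'\rangle .$$
By independence and Lemma 4, the first two terms have conditional $L^4$ norm at most $C$. By Lemma 2, the third has conditional $L^4$ norm at most $C\xi\xi'r^2/t^2\le C\xi\xi'$. Hence $v^2\le Cd\,\mathbb E(1+\xi\xi')^2(\xi\xi')^2\le Cp^2$. ∎

### A.5 Proof of Theorem 2

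Under $H_0$, sphericity lets us write $X_i=L_1Z_iL_2^\top$ with lower triangular Cholesky factors $L_1,L_2$. Since $L_j^\top e_1$ is a multiple of $e_1$, the estimate $\widehat\Sigma_1\tilde\otimes\widehat\Sigma_2$ from the $X_i$ is the congruence by $L_1\tilde\otimes L_2$ of the estimate from the $Z_i$. The two whitened samples therefore differ by a common map $Y\mapsto O_1YO_2^\top$ with orthogonal $O_1,O_2$. This changes neither $\hat t$ nor any $Q_k$, which proves the first claim.

For the second, take $\Sigma=I$, so that $r=0$ and $S=\widehat S$. Condition on the first two subsamples, and suppose that the event of Lemma 3 with $\varepsilon=\alpha/2$ holds. Let $\theta_k$ be the conditional mean of $Q_k$.

Lemma 3 gives $\theta_1\le C$. Lemmas 1 and 5 give $\|\mathbb E\Phi_k\|_F\le Cp^{3/2}/n$ for $k\ge2$, so $\theta_k\le Cp^2/n\le C$. For large $L$, Lemma 7 and Chebyshev's inequality bound the conditional probability of $T_N>L$ by $\sum_kC/(Lk)^2\le\alpha/2$. ∎

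### A.6 Proof of Theorem 3

Let $\sigma=\max(\sigma_F,e^{-\sqrt p})$. By Lemma 3, $\widehat S$ is regular with probability at least $1-\beta/3$. We work on this event, in the notation of Section A.4.

**The estimated scale.** By Markov's and Chebyshev's inequalities, with probability at least $1-\beta/3$ the second subsample satisfies
$$\frac1n\sum_i\|\Delta Z_i\|_F^2\le Cr^2,\qquad\frac{t_*^2}{8k_4}\le\frac1n\sum_is_m(Z_i)^2\le C\sigma^2p .$$
The lower bound comes from counting the $i$ with $s_m(Z_i)\ge t_*$. We also have $s_m(Y)\asymp s_m(Z+\Delta Z)$ and $|s_m(Z+\Delta Z)-s_m(Z)|\le\|\Delta Z\|_F$. Consequently,
$$\hat t\le C(\sigma\sqrt p+r),\qquad t_*\le C(\hat t+r).\tag{11}$$

Condition on the first two subsamples. By Chebyshev's inequality there is a constant $L_1\ge2L$ such that, for any feature covered by Lemma 7, $\theta_k\ge L_1k$ implies $Q_k>Lk$ with probability at least $1-\beta/3$. It suffices to find one such $k$.

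**Reduction to small departures.** Suppose that neither $k=1$ nor $k=2$ works. Then $\Gamma=\widehat S\Sigma\widehat S$ satisfies
$$\|\Gamma-I\|_F^2\le Cp^3/n,\qquad\|\Pi\Gamma\|_F^2\le Cp^2/n .$$
Lemma 1 gives $\|\Gamma-\Gamma^\sharp\|_F\le C(p/\sqrt n+p^2/n)\le Cp/\sqrt n$. Applying its first part with $K=\widehat S^{-1}\Gamma^\sharp\widehat S^{-1}$ yields $\sqrt d\,\delta(\Sigma)\le Cp/\sqrt n$. By (7) and the assumed separation,
$$cC_*\sigma p/\sqrt n\le r\le Cp/\sqrt n\le C .\tag{12}$$
In particular, $\sigma\le C/C_*$. Since $\Gamma=S(I+\Delta)(I+\Delta)^\top S^\top$, we also get $\|SS^\top-I\|_F^2\le Cp^3/n$.

**Choice of a resolvent feature.** Let $t_1$ be the smallest number $2^j\hat t$, $j\ge0$, that is at least $\max(t_*,r/c_0)$. By (11) and (12),
$$t_1\le C(\hat t+r)\le C(\sqrt p/C_*+1).$$
For large $C_*$ and $p$, we thus have $2^Jt_1\le c_0\sqrt p$, and Lemma 6 applies. It provides a feature $\Phi_k=\Psi_t$ of Definition 2 with $r\le t\le C(\hat t+r)$ and
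$$\sqrt{\theta_k}\ge c\sqrt{\frac np}\;\frac r{\hat t+r}-C .$$

If $r\le\hat t$, then $k\le C$. In this case (11) and (12) give $\sqrt{\theta_k}\ge c\min(\sqrt p,C_*)-C$.

If $r>\hat t$, then $\theta_k\ge cp$ for large $p$. Meanwhile $k\le C\sqrt p$, because $\hat t\ge e^{-\sqrt p}$.

In both cases $\theta_k\ge L_1k$ for large $C_*$ and $p$. This proves the first assertion.

For the Monte Carlo test, use Theorem 2 to choose $L$ with $P(T^\star>L)\le\beta/(2M_0)$, and apply the first assertion with $\beta/2$. With probability at least $1-\beta$, the observed statistic then exceeds all simulated ones. ∎

### A.7 Proof of Corollary 1

Every law in the table has $\mathbb EZ_{11}^4\le9$, so (C2) holds with $k_4=9$. By Theorems 1–3, it suffices to exhibit a Gaussian part of the stated order and to bound $\sigma_F$ by the same order.

**Gaussian and multivariate $t$.** Take $H=0$, which gives a Gaussian part of size one, and recall that $\sigma_F^2\le2\gamma$.

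**Rank one plus noise.** Take $\omega=\sigma$ and $H=\sqrt{1-\sigma^2}\,gh^\top/\sigma$. This gives a Gaussian part of size $\sigma/\sqrt3$. For $m\ge2$ we have $s_m(Z)\le\sigma\|G\|_2$, so $\sigma_F\le C\sigma$.

**Matrix $t$.** Let $\lambda=\|W\|_2$, and let $G'$ be an independent copy of $G$. Conditioning on $W$ shows that $Z\sim\omega(H+G)$ with
$$\omega=\sqrt{(\nu-2)/\lambda},\qquad H=(\lambda W^{-1}-I)^{1/2}G' .$$
Each diagonal entry of $W^{-1}$ has the law of $1/\chi_\nu^2$. For $\nu\ge5$, this gives $\|\operatorname{tr}W^{-1}\|_{L^{9/4}}\le Cp/\nu$. The usual bound on the norm of a Gaussian matrix gives $\|\lambda\|_{L^{18}}\le C(\nu+p)$. By Hölder's inequality,
$$\mathbb E\|H\|_F^4\le3q^2\,\mathbb E(\lambda\operatorname{tr}W^{-1})^2\le Cd^2(\nu+p)^2/\nu^2 .$$
So there is a Gaussian part of size $c\sqrt{\nu/(\nu+p)}$.

Next, let $\ell=\lfloor m/2\rfloor$, and let $W_1$ be the leading principal block of $W$ of size $p-\ell$. Interlacing gives $s_m(W^{-1})\le\operatorname{tr}(W_1^{-1})/(m-\ell)$. Also $\mathbb E\operatorname{tr}W_1^{-1}=(p-\ell)/(\nu+\ell-2)$. Therefore
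$$\mathbb Es_m(Z)^2\le(\nu-2)\,\mathbb Es_m(W^{-1})\,\mathbb E\|G\|_2^2\le Cp\,\nu/(\nu+p),$$
that is, $\sigma_F^2\le C\nu/(\nu+p)$. ∎

### A.8 Proof of Proposition 2

For unit matrices $U,U'$, let
$$\phi(U)=\sqrt d\,(U\otimes U-I/d),\qquad k(U,U')=\langle\phi(U),\phi(U')\rangle=d\langle U,U'\rangle^2-1 .$$
The angular statistic is an increasing affine function of $A=N^{-1}\sum_{i\ne j}k(U_i,U_j)$. Let $A_0$ be the same quantity computed from $V_i=Z_i/\|Z_i\|_F$. It has the null law.

**The null limit.** The variable $\phi(V)$ is centered. Let $\mathcal C$ be its covariance operator. Since $\operatorname{tr}\mathcal C=d-1$ in dimension at most $d^2$, we have $\mathbb Ek(V,V')^2=\operatorname{tr}\mathcal C^2\ge c$. Lemma 2 gives $\mathbb Ek(V,V')^4\le C$.

The eigenspaces of $\mathcal C$ with nonzero eigenvalue consist of traceless operators and are invariant under $O(p)\times O(q)$. Under $O(p)$, square matrices split into scalar, traceless symmetric and skew-symmetric parts, each absolutely irreducible. These eigenspaces therefore have dimension at least $\min(p,q)$, and $\operatorname{tr}\mathcal C^4/(\operatorname{tr}\mathcal C^2)^2\to0$.

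Hall (1984, Theorem 1) shows that a degenerate U-statistic is asymptotically normal after standardization if $(\operatorname{tr}\mathcal C^4+\mathbb Ek^4/N)/(\mathbb Ek^2)^2\to0$. This applies to $A_0$, whose variance is bounded away from zero.

**The coupling.** Here $\rho=\|\Sigma-I\|_F\to0$. We have $U=\sqrt w\,\Sigma^{1/2}V$ with $w=1/\langle V,\Sigma V\rangle$. Also $|w-1|\le C\|(\Sigma-I)V\|_F$, so $|w-1|\le C\rho$ and $\mathbb E(w-1)^2\le C\rho^2/d$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\|d\,\mathbb E(w-1)V\otimes V\|_F^2=d^2\,\mathbb E(w-1)(w'-1)\langle V,V'\rangle^2\le C\rho^2 .$$
It follows that $\|\mathbb E\phi(U)\|_F^2\le C\rho^2/d$.

Next,
$$\langle U,U'\rangle=\sqrt{ww'}\,\{\langle V,V'\rangle+\langle V,(\Sigma-I)V'\rangle\}.$$
By Lemma 2, the kernel $g=k(U,U')-k(V,V')$ thus satisfies $\mathbb Eg^2\le C\rho^2$. Its mean is $\|\mathbb E\phi(U)\|_F^2$. Its conditional mean given $Z$ is $\langle\phi(U),\mathbb E\phi(U)\rangle$, whose second moment is at most $\{\mathbb Ek(U,U')^2\}^{1/2}\|\mathbb E\phi(U)\|_F^2\le C\rho^2/d$.

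Hoeffding's formula now gives
$$\mathbb E(A-A_0)^2\le C\{(N\rho^2/d)^2+N\rho^2/d+\rho^2\}\to0 .$$
After a common standardization, the observed statistic and its $M_0$ simulated counterparts therefore converge jointly to independent standard normal variables. The rejection probability tends to $\lfloor\alpha(M_0+1)\rfloor/(M_0+1)\le\alpha$. ∎
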